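# The Memory Cost of Competing with the Best Feature Subspace in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture over all $2^k$ feature subspaces of an online learner performs almost as well as the learner does on its best subspace. *Minimum Description Length (MDL)* regularization aims at the same loss while storing a few numbers per feature. Unconditional limits on any such compression are derived, for $T$ rounds of gradient descent with rate $1/\sqrt T$ on the unit ball as the base algorithm. For general convex Lipschitz losses and $k\ge C_\epsilon\log T$, every algorithm with at most $2^{(1-\epsilon)k}$ bits of memory loses $\Omega(T^{3/4})$ to the best subspace on some sequence. This order is attained with $O(k\log(kT))$ bits, whereas the mixture loses $O(\sqrt{kT})$. Two further lower bounds use only linear prediction with $O(\log^2T)$ bounded features. Up to logarithmic factors, $S$ bits force excess loss $T^{3/4}/\sqrt S$ for the absolute loss when $S\le c\sqrt T$, and $\sqrt T/S^2$ for logistic regression when $S\le T^{1/7}$. In the latter problem the mixture loses only $O(k)$. For losses with short descriptions, an algorithm whose bound improves as $S^{-1/4}$ is also given.

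**Keywords:** Minimum Description Length (MDL), online learning, feature selection, memory lower bounds

## 1. Introduction and Overview

Online feature selection can be judged against the loss that a *base algorithm* would have incurred had it trained only on the best subset of the $k$ features. Shamir (2015) showed that a complete Bayesian mixture over all subsets attains this loss up to $O(k)$ for logistic regression. That mixture stores $2^k$ models. He then proposed per-feature mixtures, which store a coefficient and a *benefit score* for each feature. For convex losses, and under a growth condition on the scores, their excess loss is stated to be negligible relative to the regret of the base algorithm. This raises the question of how much state a guarantee for *all* sequences requires.

Memory has been studied for other benchmarks. With $N$ experts and $S\le N$ bits, the optimal regret against oblivious adversaries is about $\sqrt{NT/S}$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). There the adversary chooses all $N$ losses freely in every round. Lower bounds for regression and convex optimization (Sharan et al., 2019; Marsden et al., 2022; Menart et al., 2026) concern a fixed comparator and memory at most quadratic in the dimension. The subspace learners are neither free nor fixed, because they all follow one update rule on one loss sequence. We know of no earlier memory lower bound for competing with them.

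We show that these learners can be made to act on information that a small algorithm has forgotten. With *Stochastic Gradient Descent (SGD)* at rate $1/\sqrt T$ on the unit ball as the base algorithm, the worst-case excess loss behaves as follows. Logarithmic factors are omitted in the last two rows.

| Losses | Complete mixture | Any algorithm with $S$ bits | Range |
|---|---|---|---|
| Convex, Lipschitz | $O(\sqrt{kT})$ | $\Omega(T^{3/4})$ | $k\ge C_\epsilon\log T$, $S\le2^{(1-\epsilon)k}$ |
| Absolute | $O(\sqrt{kT})$ | $\Omega(T^{3/4}/\sqrt S)$ | $k\ge C\log^2T$, $S\le c\sqrt T$ |
| Logistic | $O(k)$ | $\Omega(\sqrt T/S^2)$ | $k\ge C\log^2T$, $S\le T^{1/7}$ |

The first bound is tight. It embeds an experts problem in losses with exponentially long descriptions. The other two use ordinary labeled examples. The second is tight up to logarithmic factors when $k$ and $S$ are polylogarithmic in $T$ and one weight vector fits in memory.

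Several ideas are borrowed. Hiding a bit in a random table too large to remember is the bounded storage model (Maurer, 1992; Aumann et al., 2002), and reusing the key by way of strong extractors follows Lu (2004) and Vadhan (2004). Chatziafratis et al. (2019) showed that online gradient descent can simulate computations. Our programs resemble the permutation branching programs of Barrington (1989). What is new is that the *feature subset* serves as the key, and that the learner evaluates the table while incurring almost no extra loss.

**Paper Outline:** Section 2 defines the memory model. Section 3 develops the constructions, and Section 4 states the loss bounds. Section 5 applies them to MDL regularization. The longer proofs are in the appendices.

## 2. Problem Formulation, Background, and Notation

The losses $f_1,\dots,f_T:\mathbb R^k\to\mathbb R$ are convex and 1-Lipschitz in the Euclidean norm. Let $\eta\triangleq1/\sqrt T$, and let $\Pi$ be the projection onto the unit ball. For a *selector* $\mathbf s\in\{0,1\}^k$, the base algorithm starts at $\mathbf 0$ and plays

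$$\mathbf x^{(\mathbf s)}_{t+1}=\Pi\big(\mathbf x^{(\mathbf s)}_t-\eta\,\mathrm{Diag}(\mathbf s)\,\mathbf g_t\big),\qquad \mathbf g_t\in\partial f_t(\mathbf x_t^{(\mathbf s)}),$$

with any fixed rule for choosing sub-gradients. Its total loss is $\mathcal L(\mathbf s)$. The *excess loss* of an algorithm $\mathcal A$ on a fixed sequence is

$$\Delta(\mathcal A)\triangleq\mathbb E\,\mathcal L(\mathcal A)-\min_{\mathbf s}\mathcal L(\mathbf s).$$

An *$S$-bit algorithm* carries $S\ge1$ bits from one round to the next. It may play any point of $\mathbb R^k$, and it then sees all of $f_t$. Computation within a round is unrestricted. The round number and a random string independent of the data are available for free.

In *linear prediction*, round $t$ has a feature vector with $\|\mathbf a_t\|\le1$. The absolute loss is $|\mathbf a_t\cdot\mathbf x-y_t|$ with $|y_t|\le1$. In logistic regression, $y_t\in\{0,1\}$, and the logarithmic loss is charged to the probability $\sigma(\mathbf a_t\cdot\mathbf x)$, where $\sigma(z)=1/(1+e^{-z})$. In both problems, our lower bounds let $\mathcal A$ see $\mathbf a_t$ first and make an arbitrary prediction.

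We use two standard bounds. Exponential weighting of $N$ experts over $\tau$ rounds, with convex losses of range $\rho$, has regret at most $\rho\sqrt{(\tau/2)\log N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This gives the $O(\sqrt{kT})$ entries in the table. Next, consider projected gradient descent with rate $\eta'$ on a ball of radius $\rho$, and a comparator sequence in that ball with path length at most $P$, both starting at the center. The regret is at most

$$2\rho P/\eta'+\eta'T/2,\tag{1}$$

which is $2\sqrt{\rho PT}$ for the best $\eta'$. This is the telescoping argument of Zinkevich (2003), in which a comparator move of length $\ell$ changes a squared distance by at most $4\rho\ell$.

Logarithms are natural unless marked. The letters $c,C$ denote positive universal constants, $T$ is sufficiently large, and $S_+\triangleq S+\log^3T$. Each lower bound is proved on average over a random sequence generated independently of $\mathcal A$. It therefore holds for some fixed sequence.

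## 3. Feature Subspaces as Keys

### 3.1 Keyed Streams

A *key* $\kappa=(\kappa_1,\dots,\kappa_R)$ is drawn uniformly from $\{1,\dots,J\}^R$. It will determine a selector $\mathbf s(\kappa)$. For a *table* $X\in\{\pm1\}^{R\times J}$, let $F(X,\kappa)\triangleq\prod_rX_{r,\kappa_r}$.

A *keyed stream* has an initial phase that does not use the key, followed by $K\le\sqrt T$ blocks. The adversary maintains a *state*, which does not include the key. Block $i$ has two parts.

1. In the *writing* part, a fresh uniform table $X_i$ is drawn. The rounds are generated from the state, $X_i$, and fresh coins.
2. The rest of the block is generated from the resulting state, the sign $F_i\triangleq F(X_i,\kappa)$, and fresh coins.

Let $V_i$ consist of the adversary's state, the algorithm's memory, and its random string, at the end of writing. We say that the stream *retains $S'$ bits* if, once all randomness other than $X_i$ is fixed, $V_i$ takes at most $2^{S'}$ values.

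**Lemma 1** *Suppose that a keyed stream retains $S'\ge1$ bits, and that either*

*(a) $R=1$ and $J\ge S'T^5$, or*

*(b) $R=\lceil2\log_2T\rceil\le S'$ and $RJ\ge48S'$.*

*Then $\mathbb E\big|\mathbb E[F_i\mid V_i]\big|\le2/\sqrt T$ for every block $i$.*

The proof is in Appendix A. The algorithm thus cannot predict $F_i$, even after many blocks with the same key. It remains to make the learner on $\mathbf s(\kappa)$ compute it.

### 3.2 Reflections Controlled by the Key

Let $J=2^d$, so that the key consists of $Rd$ bits. The *logical space* has dimension $m=d+1+2Rd$. It is the orthogonal sum of a *workspace*, with orthonormal basis $\mathbf u_0,\dots,\mathbf u_d$, and a two-dimensional *register* $G$ for every key bit $\kappa_G$. The actual feature space contains the workspace once, and two copies, numbered 0 and 1, of every register. The selector $\mathbf s(\kappa)$ takes the workspace and copy $\kappa_G$ of each $G$.

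Copy $j$ of $G$ has an orthogonal $2\times2$ *frame* $O_{G,j}$, initially the identity. A logical feature vector $\hat{\mathbf a}$ is presented unchanged on the workspace, and as $O_{G,j}\hat{\mathbf a}_G$ on copy $j$ of $G$. We take $\|\hat{\mathbf a}\|=1/2$, so the presented vector has norm below 1. The learner's logical weights on $G$ are its actual weights multiplied by $O_{G,\kappa_G}^{\top}$. In these coordinates it runs ordinary SGD on $\hat{\mathbf a}$.

For a reflection $H$ of $G$ and a set $A\subseteq\{0,1\}$, a *toggle* replaces $O_{G,j}$ by $O_{G,j}H$ for each $j\in A$. This applies $H$ to the logical weights exactly when $\kappa_G\in A$. It takes no rounds and requires no knowledge of the key.

For orthonormal $\mathbf u,\mathbf v$, a *quarter turn* from $\mathbf u$ to $\mathbf v$ consists of $L$ rounds, $j=0,\dots,L-1$, with features

$$\hat{\mathbf a}=\frac{\mathbf w_j-\mathbf w_{j+1}}{2\|\mathbf w_j-\mathbf w_{j+1}\|},\qquad \mathbf w_j=\cos\frac{j\pi}{2L}\,\mathbf u+\sin\frac{j\pi}{2L}\,\mathbf v.$$

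With it we associate the ideal motion $\mathbf q=\mathbf q_\perp+\beta\mathbf w_j$ of a *reference signal*, where $\mathbf q_\perp$ is orthogonal to $\mathbf u$ and $\mathbf v$. Define $\lambda$ by $\eta\lambda=2\beta\|\mathbf w_j-\mathbf w_{j+1}\|$. With a prime denoting the next round,

$$\mathbf q'=\mathbf q-\eta\lambda\hat{\mathbf a},\qquad \hat{\mathbf a}\cdot\mathbf q=\frac{\eta\lambda}8,\qquad|\lambda|\le\frac{\pi\|\mathbf q\|}{\eta L}.\tag{2}$$

So the signal moves along the feature vector while staying almost orthogonal to it. This is why SGD can follow it at a small loss.

The instruction $\mathrm{Reflect}(\mathbf u,G,A)$, for a unit workspace vector $\mathbf u$, picks a unit vector $\mathbf v\in G$. It turns from $\mathbf u$ to $\mathbf v$, toggles with the reflection sending $\mathbf v$ to $-\mathbf v$, and turns back. A signal in the workspace is mapped by $I-2\mathbf u\mathbf u^\top$ if $\kappa_G\in A$, and is unchanged otherwise. In particular, $\mathbf u=(\mathbf u_l-\mathbf u_{l+1})/\sqrt2$ gives a conditional swap of $\mathbf u_l$ and $\mathbf u_{l+1}$.

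### 3.3 Evaluating a Table

The *program* for $X$ calls Algorithm 1 with the empty string for $r=1,\dots,R$. Table columns are indexed by $d$-bit strings, and $G_{r,l}$ is the register of bit $l$ of $\kappa_r$.

**Algorithm 1** $\mathrm{Visit}(r,\xi)$, for a bit string $\xi$ of length $l$

1. If $l=d$, perform $\mathrm{Reflect}(\mathbf u_d,G_{1,1},A)$ and return. Here $A=\{0,1\}$ if $X_{r,\xi}=-1$, and $A=\emptyset$ otherwise.
2. Otherwise, for $j=0,1$:
   - perform $\mathrm{Reflect}\big((\mathbf u_l-\mathbf u_{l+1})/\sqrt2,\ G_{r,l+1},\ \{j\}\big)$;
   - call $\mathrm{Visit}(r,\xi j)$;
   - repeat the same Reflect instruction.

**Lemma 2** *The program has $n\le5RJ$ instructions and maps the signal $\beta\mathbf u_0$ to $\beta F(X,\kappa)\mathbf u_0$. The table affects only the sets $A$.*

**Proof** We claim that a call at depth $l$ fixes $\mathbf u_0,\dots,\mathbf u_{l-1}$ and multiplies $\mathbf u_l$ by $X_{r,\xi\xi'}$, where $\xi'$ is the last $d-l$ bits of $\kappa_r$. This is clear for $l=d$. For $l<d$, the iteration in which $j$ differs from the key bit makes no swap, and its recursive call fixes $\mathbf u_l$. The other iteration moves $\mathbf u_l$ to $\mathbf u_{l+1}$, multiplies it by the required entry, and moves it back. Each row uses $J+2(2J-2)$ instructions. □

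Whenever this program is used, we set $S'=30S_+$, take $R$ as in Lemma 1(b), and let $J$ be the least power of two with $RJ\ge48S'$. For $S\le\sqrt T$, this gives $n=O(S_+)$, $d\le\log_2T$, and $O(\log^2T)$ features. Any further features are always zero.

## 4. Loss Bounds under Memory Constraints

### 4.1 General Convex Losses

**Proposition 3** *An algorithm with $O(k\log(kT))$ bits has $\Delta\le2T^{3/4}+1$ on every sequence.*

**Proof** Every subspace learner has path length at most $\eta T=\sqrt T$. Apply (1) with $\rho=1$ and $\eta'=2T^{-1/4}$. Rounding the iterates toward zero to multiples of $1/(kT^2)$ adds at most 1. □

This algorithm performs no feature selection. The next theorem shows that improving on its order requires almost as much state, on the exponential scale, as the complete mixture.

**Theorem 4** *For every $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that the following holds. If $T\ge C_\epsilon$, $k\ge C_\epsilon\log T$, and $S\le2^{(1-\epsilon)k}$, then every $S$-bit algorithm has*

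$$\Delta\ge c_\epsilon T^{3/4}$$

*on some sequence of convex 1-Lipschitz losses.*

### 4.2 Linear Prediction with the Absolute Loss

**Theorem 5** *If $k\ge C\log^2T$ and $S\le c\sqrt T$, then every $S$-bit algorithm has*

$$\Delta\ge c\,T^{3/4}/\sqrt{S_+}$$

*on some sequence of absolute losses.*

Theorems 4 and 5 are proved in Appendix B. The losses used for Theorem 5 come from a fixed family with names of $O(\log^2T)$ bits. For such families, a polynomial decay in $S$ is unavoidable.

**Theorem 6** *Suppose that the losses come from a known family with names of $w$ bits. For every power of two $N\le T$, an algorithm with $O\big(N(w+k\log(kT))\big)$ bits has, on every fixed sequence,*

$$\Delta\le C\sqrt k\,\log^2(kT)\;T^{3/4}/N^{1/4}.$$

The algorithm replays a sample of the past at several time scales. It is described and analyzed in Appendix C.

### 4.3 Logistic Regression

**Theorem 7** *If $k\ge C\log^2T$ and $S\le T^{1/7}$, then every $S$-bit algorithm has*

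$$\Delta\ge\frac{c\sqrt T}{S_+^2\log^6T}$$

*on some logistic regression sequence with binary labels.*

Here one hidden sign is worth only a constant amount of loss, so the whole program must cost the learner less than that constant. Its labels must also be random, since the algorithm would profit from predicting them. Appendix D meets both requirements by drawing the labels from an auxiliary SGD run, and by using reflections that fix the weights of that run.

## 5. Consequences for MDL Regularization

Algorithms 1, 3, and 4 of Shamir (2015) keep $O(k)$ numbers. Take $k=\Theta(\log^2T)$, and allow each number polylogarithmically many bits. By Theorem 5, each of these algorithms has excess loss $T^{3/4}/\mathrm{polylog}\,T$ on some sequence. For a fixed prior, the bound in Theorem 2 of that paper is $k\cdot o(\sqrt T)$. Hence its growth condition cannot be removed, and no other update of the benefit scores can remove it. Even excess loss $\sqrt T\,\mathrm{polylog}\,T$ on all sequences requires $\sqrt T/\mathrm{polylog}\,T$ bits.

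For logistic regression, the complete mixture with a uniform prior has $\Delta\le k\log2$ (Shamir, 2015, Proposition 1). By Theorem 7, matching this requires more than $T^{1/7}=\exp(\Omega(\sqrt k))$ bits. Moreover, with memory polynomial in $k$ and $\log T$, a guarantee of $o(\sqrt T)$ can be improved by at most a polylogarithmic factor.

## 6. Conclusions

The state of the complete mixture was shown to be necessary, not only sufficient, in a precise sense. For general convex losses and $k\ge C_\epsilon\log T$, the optimal excess loss over SGD on the best subspace is $\Theta(T^{3/4})$ for every memory size between $Ck\log(kT)$ and $2^{(1-\epsilon)k}$ bits. For the absolute and logistic losses with $k=\Theta(\log^2T)$, matching the mixture requires memory superpolynomial in $k$.

Two gaps remain. For absolute losses with short descriptions, the exponent of $S$ is placed only between $1/4$ and $1/2$. For logistic regression, no matching upper bound is proved. All the results concern the constant rate $1/\sqrt T$, and adaptive rates are not treated.

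## Appendix A - Proof of Lemma 1

First let $V$ be a function of a uniform table $X$ with at most $2^{S'}$ values, and let $\kappa$ be uniform and independent of $X$. Draw $X'$ as a conditionally independent copy of $X$ given $V$. With $\rho_r=J^{-1}\sum_jX_{r,j}X'_{r,j}$,

$$\mathbb E\big(\mathbb E[F(X,\kappa)\mid V,\kappa]\big)^2=\mathbb E\prod_r\rho_r.$$

Let $E$ be the event $\sum_r\rho_r^2>\theta R$. Outside $E$, the product is at most $\theta^{R/2}$, by the inequality of arithmetic and geometric means.

If $X'$ were uniform, then for every fixed $X$ the variables $\sqrt J\rho_r$ would be independent and 1-subgaussian, so that $\mathbb Ee^{J\rho_r^2/4}\le\sqrt2$. The event $E$ would then have probability at most $2^{R/2}e^{-\theta RJ/4}$. Conditioning $X'$ on the value $v$ of $V$ multiplies this by at most $1/\Pr(V=v)$. Averaging over $v$ gives

$$\mathbb E\prod_r\rho_r\le\theta^{R/2}+2^{S'+R/2}e^{-\theta RJ/4}\le2T^{-2},$$

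where $\theta=T^{-4}$ in case (a) and $\theta=1/4$ in case (b). Hence $(\kappa,V,F)$ is within total variation $\zeta=1/(\sqrt2T)$ of $(\kappa,V,U)$, where $U$ is a fresh uniform sign.

Now compare the stream with an ideal one, in which every $F_i$ is replaced by a fresh sign $U_i$. In the ideal stream, the key is independent of everything else. Start block $i$ from the ideal distribution, and condition on its starting state and memory, the random string, and the coins. The bound above shows that using $F_i$ instead of $U_i$ changes the joint law of the key, $V_i$, and the sign by at most $\zeta$. The rest of the block applies the same random map in both streams.

By induction, $(\kappa,V_i,F_i)$ is within $i\zeta$ of its ideal counterpart. So $\mathbb E[\phi(V_i)F_i]\le2K\zeta\le2/\sqrt T$ for every $\phi$ with values in $[-1,1]$, which is the claim. □

## Appendix B - Proofs of Theorems 4 and 5

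### B.1 From a Hidden Sign to Excess Loss

Write $\mathbf x_t=\mathbf x_t^{(\mathbf s(\kappa))}$. Consider a keyed stream with $B$ initial rounds and $K=\lfloor T/(512B)\rfloor$ blocks. Each block has $B$ writing rounds, $B$ *test* rounds, and $B$ *cleanup* rounds. All later losses are zero. One feature, numbered 0, belongs to every $\mathbf s(\kappa)$.

A test round in block $i$ has loss $|x_0/2-y|$. The labels $y\in\{\pm1\}$ are independent with mean $\varepsilon F_i$, where $\varepsilon=1/(128\sqrt B)$. The learner's step adds $\eta y/2$ to $x_0$. Let $D$ be the sum of these steps in the current test. Once $|D|\ge1/8$, the test stops, and its remaining losses are zero.

Call the stream *guided* if there is a reference path with $\mathbf q_1=\mathbf 0$ and $\|\mathbf q_t\|\le5/6$ such that the following hold.

- In test $i$, coordinate 0 of $\mathbf q_t$ equals $F_i/2+D$, and the other coordinates are constant.
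- In the initial, writing, and cleanup rounds, $f_t\ge0$, and the error $\mathbf e_t=\mathbf x_t-\mathbf q_t$ satisfies, before projection,

$$\|\mathbf e_{t+1}\|^2\le\|\mathbf e_t\|^2-\eta f_t(\mathbf x_t)+2\eta^2.\tag{3}$$

**Lemma 8** *If a guided stream satisfies the hypotheses of Lemma 1 and $\sqrt T\le B\le cT$, then $\mathbb E[\mathcal L(\mathcal A)-\mathcal L(\mathbf s(\kappa))]\ge c\,T/\sqrt B$.*

**Proof** At most $4BK\le T/128$ rounds are used, and tests do not change $\mathbf e_t$. By (3) and induction, $\|\mathbf e_t\|\le1/8$ and the projection is never active. Summing (3) shows that the learner loses at most $\sqrt T/64$ outside the tests. The algorithm's loss there is nonnegative.

Within a test, the drift of $D$ is at most $\eta\varepsilon B/2\le1/16$. By Kolmogorov's inequality, the test stops with probability at most $256\cdot\eta^2B/4\le1/2$. While it runs, $F_ix_0\ge1/2-1/8-1/8=1/4$. The learner's conditional expected loss in such a round is therefore at most $1-\varepsilon/8$.

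Let $Y$ denote the earlier labels of the test. Any prediction based on $(V_i,Y)$ has conditional expected loss at least $1-\varepsilon|\mathbb E[F_i\mid V_i,Y]|$. The two laws of $Y$ have relative entropy at most $3\varepsilon^2B$, and hence total variation at most $2\varepsilon\sqrt B=1/64$. Therefore

$$\mathbb E\big|\mathbb E[F_i\mid V_i,Y]\big|\le\mathbb E\big|\mathbb E[F_i\mid V_i]\big|+1/64\le1/32.$$

Each test round contributes at least $\varepsilon/16-\varepsilon/32$ to the expected difference. The total is at least $K\sqrt B/4096-\sqrt T/64$, which gives the claim when $B/T$ is small enough. □

### B.2 Proof of Theorem 4

Number the features $0,\dots,k-1$, let $\mathbf u_0$ be the basis vector of feature 0, and let $h=\lfloor(k-1)/2\rfloor$. Greedily choose $h$-subsets $A_1,\dots,A_J$ of $\{1,\dots,k-1\}$ with $|A_i\setminus A_j|\ge\gamma h$ for $i\ne j$. Each choice excludes at most $\sum_{l\le\gamma k}\binom kl$ sets. For a small enough $\gamma=\gamma(\epsilon)\in(0,1)$, we obtain $J\ge2^{(1-\epsilon/2)k}\ge ST^5$. Take $R=1$, and let $\mathbf s(j)$ select $A_j\cup\{0\}$.

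For $\rho\in[0,1]$ and $|z_j|\le2/3$, define

$$\mathbf q^j=\rho\Big(\frac{\mathbf 1_{A_j}}{2\sqrt h}+z_j\mathbf u_0\Big),\qquad f(\mathbf x)=\mathrm{dist}\big(\mathbf x,\mathrm{conv}\{\mathbf q^1,\dots,\mathbf q^J\}\big).$$

Then $\|\mathbf q^j\|\le5/6$, and $f$ is convex, nonnegative, and 1-Lipschitz. We claim that every $\mathbf x$ in subspace $j$ satisfies

$$f(\mathbf x)\ge(\gamma/7)\,\|\mathbf x-\mathbf q^j\|.\tag{4}$$

Let $\mathbf y=\sum_i\nu_i\mathbf q^i$ be a convex combination. It has at most $2h$ coordinates outside subspace $j$, and they sum to at least $\rho(1-\nu_j)\gamma\sqrt h/2$. Thus $\|\mathbf x-\mathbf y\|\ge\rho(1-\nu_j)\gamma/3$. Also $\|\mathbf y-\mathbf q^j\|\le2\rho(1-\nu_j)$. It follows that $\|\mathbf x-\mathbf q^j\|\le(1+6/\gamma)\|\mathbf x-\mathbf y\|$, which proves (4).

Use $\mathbf q^\kappa$ as the reference, and let it move by at most $\gamma\eta/14$ per round. Since $f(\mathbf q^\kappa)=0$, the sub-gradient inequality gives

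$$\|\mathbf e'\|^2\le\|\mathbf e\|^2-2\eta f(\mathbf x)+\eta^2+\frac{\gamma\eta}7\big(\|\mathbf e\|+\eta\big)+\Big(\frac{\gamma\eta}{14}\Big)^2.$$

Together with (4), this implies (3).

Set $B=\lceil14/(\gamma\eta)\rceil$, and vary the parameters linearly within each phase.

- In the initial phase, all $z_j=0$, and $\rho$ grows from 0 to 1.
- In writing, each $z_j$ moves from 0 to half of entry $j$ of the table.
- In cleanup, all $z_j$ are first set to $F_i/2+D$, which does not move the reference. They then move to 0.

Cleanup does not use the table, so the stream retains $S$ bits. Lemmas 1(a) and 8 give the theorem. □

### B.3 Proof of Theorem 5

Use the construction of Section 3 with $L=\lceil\pi/\eta\rceil$ and $B=2nL$. Fix one vector $\mathbf v$ in each register, and let feature 0 be $\mathbf u_0$. Writing runs the program for $X_i$, with all labels 0, on the signal $\mathbf u_0/2$. By Lemma 2, the signal ends at $F_i\mathbf u_0/2$. By (2), $|\lambda|\le1/2$ throughout.

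The initial and cleanup phases move the signal along $\mathbf u_0$, at constant speed, to $\mathbf u_0/2$. They use $\hat{\mathbf a}=\mathbf u_0/2$ and $y=\hat{\mathbf a}\cdot\mathbf q$. The distance is at most $7/6\le B\eta/4$, so here too $\mathbf q'=\mathbf q-\eta\lambda\hat{\mathbf a}$ with $|\lambda|\le1/2$.

In all these rounds, $\omega=\hat{\mathbf a}\cdot\mathbf q-y$ satisfies $|\omega|\le\eta/16$. Let $z=\hat{\mathbf a}\cdot\mathbf x-y$, and let $g$ be the sub-gradient of $|\cdot|$ used at $z$. Since $(g-\lambda)z\ge|z|/2$ and $|g-\lambda|\le3/2$,

$$\|\mathbf e'\|^2=\|\mathbf e\|^2-2\eta(g-\lambda)(z-\omega)+\frac{\eta^2}4(g-\lambda)^2\le\|\mathbf e\|^2-\eta|z|+\eta^2.$$

A toggle applies the same isometry to $\mathbf x$ and $\mathbf q$, so it preserves $\|\mathbf e\|$. The stream is therefore guided.

The adversary's state after writing consists of $2Rd$ frames with two possible values each. The stream thus retains $S+2Rd\le S'$ bits. Since $B=O(S_+\sqrt T)$, Lemmas 1(b) and 8 give the theorem.

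Finally, each loss is determined by the round number, the frames, $F_i$, $D$, and a test label. This takes $O(\log^2T)$ bits, as claimed in Section 4.2. □

## Appendix C - Proof of Theorem 6

The algorithm combines online chaining (Gaillard and Gerchinovitz, 2015) with a stability estimate of the kind proved by Bassily et al. (2020).

**The algorithm.** Split the rounds into *segments* of length $b=\lceil\sqrt{T/N}\rceil$, and let $\gamma=\eta b$. For $0\le l\le l^*=\log_2N$, an *$l$-interval* is a dyadic run of $2^l$ segments. For each segment of the current $l^*$-interval, store one uniformly sampled loss and the sum of the sub-gradients $\mathbf g_t$ at the points played. Sub-gradients are rounded toward zero to multiples of $1/(kT^2)$, which affects the bounds below by $O(1)$.

Let $\mathbf z$ be a point of this grid in the unit ball of subspace $\mathbf s$. The *replay* $\mathbf r^l_t(\mathbf s,\mathbf z)$ starts at $\mathbf z$. For each completed segment of the $l$-interval containing $t$, it takes one projected sub-gradient step of size $\gamma$, in subspace $\mathbf s$, on the stored loss.

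The algorithm plays the sum of the outputs of the following learners. Each of them receives the linear loss $\mathbf g_t$.

- At level $l^*$, exponential weighting averages the vectors $\mathbf r_t^{l^*}(\mathbf s,\mathbf z)$.
- At each level $l<l^*$, exponential weighting averages the vectors $\mathbf r_t^l(\mathbf s,\mathbf z)-\mathbf r_t^{l+1}(\mathbf s,\mathbf z')$, clipped to norm $\rho_l=50\gamma\sqrt{2^l\log T}$.
- One more learner runs projected gradient descent on the ball of radius $2\gamma$, rounded as in Proposition 3.

Level $l$ restarts in every $l$-interval. Its experts are constant within segments, so its weights can be recomputed from the stored data. This gives the memory bound.

**Accuracy of a replay.** Fix $\mathbf s$, and start every replay at the rounded true iterate. Consider a segment with average loss $\bar f$ and sampled loss $\hat f$. Let the true iterate move from $\mathbf x$ to $\mathbf x'$, and the replay from $\mathbf r$ to $\mathbf r'$. Both paths have length at most $\gamma$. The sub-gradient inequality and Lipschitz continuity give

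$$\|\mathbf r'-\mathbf x\|^2\le\|\mathbf r-\mathbf x\|^2-2\gamma\big(\hat f(\mathbf r)-\hat f(\mathbf x)\big)+\gamma^2,$$

$$\|\mathbf x'-\mathbf r'\|^2\le\|\mathbf x-\mathbf r'\|^2-2\gamma\big(\bar f(\mathbf x)-\bar f(\mathbf r)\big)+5\gamma^2.$$

The squared distance thus grows by at most $6\gamma^2$ plus a martingale difference bounded by $4\gamma\|\mathbf r-\mathbf x\|$.

Stop the process when the distance exceeds $\Lambda_l=20\gamma\sqrt{2^l\log T}$. By the maximal form of Azuma's inequality, the stopped martingale stays below $\Lambda_l^2/2$ for $2^l$ steps, except with probability $T^{-3}$. The other terms total at most $7\gamma^22^l<\Lambda_l^2/2$. So with probability $1-O(T^{-2})$, every level-$l$ replay is within $\Lambda_l$ of the true iterate at all segment starts. Since $\Lambda_l+\Lambda_{l+1}\le\rho_l$, their differences are then never clipped. The played points have norm $O(\sqrt{\log T})$, so the failure event contributes $o(1)$.

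**Regret.** Decompose

$$\mathbf x_t^{(\mathbf s)}=\mathbf r_t^{l^*}+\sum_{l<l^*}(\mathbf r_t^l-\mathbf r_t^{l+1})+(\mathbf x_t^{(\mathbf s)}-\mathbf r_t^0).$$

By convexity, the excess loss is at most the sum of the learners' linear regrets against these terms. Each level has $\exp(O(k\log(kT)))$ experts and $O(T/(2^lb))$ intervals.

- Level $l^*$ contributes $O\big(T\sqrt{k\log(kT)/(Nb)}\big)$.
- Each lower level contributes $O\big(T\eta\sqrt{bk}\,\log(kT)\big)$.
- The last term has norm at most $2\gamma$ and path length at most $4\eta T$. By (1), it contributes $O(T\eta\sqrt b)$.

Both $T\eta\sqrt b$ and $T/\sqrt{Nb}$ are $O(T^{3/4}N^{-1/4})$. Summing over the levels proves the theorem. □

## Appendix D - Proof of Theorem 7

We work in the logical coordinates of Section 3. Set $\delta=\sqrt\eta$ and $L=\lceil10^6n/\eta\rceil$. The adversary keeps a vector $\mathbf p$, initially $\mathbf 0$, called the *generator*. In every round, it draws $y=1$ with probability $\sigma(\hat{\mathbf a}\cdot\mathbf p)$ and updates

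$$\mathbf p'=\mathbf p+\eta\big(y-\sigma(\hat{\mathbf a}\cdot\mathbf p)\big)\hat{\mathbf a}.\tag{5}$$

The expected loss of any predictor exceeds that of the generator by the expected sum of the relative entropies from the generator's predictions to its own. We call this sum the predictor's *cost*. Every term is nonnegative.

**The stream.** In the initial phase, each register $G$ receives $\lfloor T/m\rfloor$ rounds with $\hat{\mathbf a}\in G$ orthogonal to the current $\mathbf p_G$. Each such round increases $\|\mathbf p_G\|^2$ by exactly $\eta^2/16$. The phase takes at most $T/2$ rounds. It ends with $\mathbf x=\mathbf p$, $\|\mathbf p\|^2\le1/32$, and $\|\mathbf p_G\|\ge1/(5\sqrt m)$ for all $G$.

Let $b_0=1$ and $b_i=b_{i-1}F_i$. The signal $\mathbf q$ is zero between blocks. Block $i$ proceeds as follows.

1. Subtract $b_{i-1}\delta\mathbf u_0$ from $\mathbf p$, and set $\mathbf q=b_{i-1}\delta\mathbf u_0$.
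2. Run the program for $X_i$. At the start of each instruction, choose $\mathbf v\perp\mathbf p_G$. At its toggle, use the reflection $H$ that fixes the *current* $\mathbf p_G$, or any reflection if $\mathbf p_G=\mathbf 0$. The signal follows its ideal motion and ends at $b_i\delta\mathbf u_0$.
3. Round the angle of every frame to a multiple of $2\pi/T^2$. This ends the writing part.
4. Add $b_i\delta\mathbf u_0$ to $\mathbf p$, and set $\mathbf q=\mathbf 0$.
5. For each of the $m$ logical basis vectors, beginning with $\mathbf u_0$, present half of that vector for $\lceil20\log T/\eta\rceil$ rounds.

A block has $B=O(S_+^2\sqrt T)$ rounds. We use $K=\lfloor T/(B\log^6T)\rfloor$ blocks. The remaining rounds have zero features and fair labels.

In Step 2, the logical features, the labels, and $\mathbf p$ do not depend on $X_i$. Only the frames do. After rounding, they take at most $2Rd(2\log_2T+1)\le30\log^3T$ bits. Hence the stream retains $S'$ bits, and Lemma 1(b) applies.

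**A good event.** The updates (5) are martingale differences of norm at most $\eta/2$. By Azuma's inequality and a union bound, the following hold with probability at least $1-T^{-2}$.

- Every coordinate of the sum of these updates since the initial phase stays within $\log^{-2}T$ of zero.
- At every toggle, $|\mathbf v\cdot\mathbf p|\le\eta\sqrt L\log T$.

The shifts in Steps 1 and 4 telescope, and their sum always has norm at most $2\delta$. Since $m=O(\log^2T)$, on the good event we have $\|\mathbf p\|\le1/4$ and $\|\mathbf p_G\|\ge1/(6\sqrt m)$ throughout the blocks.

**The learner's cost.** Assume the good event, and let $\mathbf e=\mathbf x-\mathbf p-\mathbf q$. Steps 1 and 4 do not change $\mathbf e$. We show by induction that $\|\mathbf e\|\le\delta/T$ at the start of each block and $\|\mathbf e\|\le\delta$ within it. In particular, the projection is inactive.

Put $z=\hat{\mathbf a}\cdot(\mathbf x-\mathbf p)$. The cost of a round is at most $z^2/8$. Both logits lie in $[-1/2,1/2]$, so $\sigma(\hat{\mathbf a}\cdot\mathbf x)-\sigma(\hat{\mathbf a}\cdot\mathbf p)=\mu z$ for some $\mu\in[1/5,1/4]$. By (2),

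$$\|\mathbf e'\|^2=\|\mathbf e\|^2-2\eta(\mu z-\lambda)\Big(z-\frac{\eta\lambda}8\Big)+\frac{\eta^2}4(\mu z-\lambda)^2\le\|\mathbf e\|^2-\frac{\eta z^2}8+7\eta\lambda^2.\tag{6}$$

The last step uses $(\mu z-\lambda)(z-\eta\lambda/8)\ge z^2/5-\frac98|\lambda z|\ge z^2/10-3.2\lambda^2$. Inequality (6) also holds in Step 5, with $\lambda=0$. Over one block,

$$\sum7\eta\lambda^2\le\frac{14\pi^2n\delta^2}{\eta L}\le\frac{\delta^2}{7000}.$$

If a toggle acts on the learner, it fixes $\mathbf p$ and applies $H$ to $\mathbf x-\mathbf p$, while the signal has its $\mathbf v$ component negated. This increases $\|\mathbf e\|$ by at most

$$\delta\|H\mathbf v+\mathbf v\|=\frac{2\delta\,|\mathbf v\cdot\mathbf p|}{\|\mathbf p_G\|}=O\big(\delta\sqrt{\eta n}\,\log^2T\big).$$

Rounding the frames adds at most $2\pi/T^2$. Since $n=O(T^{1/7})$, all these jumps total $O(\delta n^{3/2}T^{-1/4}\log^2T)=o(\delta)$ in a block.

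It follows that $\|\mathbf e\|\le\delta/T+\delta/\sqrt{7000}+o(\delta)\le\delta$ within the block. Each round of Step 5 multiplies one coordinate of $\mathbf e$ by $1-\eta\mu/4\le1-\eta/20$. The block therefore ends with $\|\mathbf e\|\le\delta/T$, which completes the induction.

The jumps add only $o(\delta^2)$ to $\|\mathbf e\|^2$. Summing (6) and using $\delta^2=\eta$, the learner's cost in a block is at most $1/7000+o(1)\le1/6000$. Off the good event, its cost is at most 2 per round. Its total expected cost is thus at most $K/6000+2/T$.

**The algorithm's cost.** By Lemma 1 and the good event, with probability at least $1/2$ the value of $V_i$ has two properties: both signs $b_i$ have conditional probability at least $1/4$, and $\|\mathbf p\|\le1/4$ at the end of writing. Fix such a value.

Let $P_+$ and $P_-$ be the laws of the first $\lfloor1/\eta\rfloor$ labels of Step 5 under the two signs. The features in these rounds are constant. So the algorithm's predictions define one law $Q$ on these labels, which does not depend on the sign.

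Along any label sequence, the logits of the two possible generators start $\delta$ apart and stay in $[-1/2,1/2]$. Their gap is multiplied by at least $1-\eta/16$ per round, so it remains at least $\delta/2$. The two label probabilities therefore differ by at least $\delta/10$ in every round. Two laws at total variation $\tau$ have Hellinger affinity at most $1-\tau^2/2$. Hence

$$\sum\sqrt{P_+P_-}\le(1-\delta^2/200)^{\lfloor1/\eta\rfloor}\le1-1/300.$$

Relative entropy dominates the squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$. By the triangle inequality for that distance,

$$\mathrm{KL}(P_+\|Q)+\mathrm{KL}(P_-\|Q)\ge\tfrac12\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\ge1/300.$$

The algorithm's expected cost in each block is thus at least $\frac12\cdot\frac14\cdot\frac1{300}=\frac1{2400}$. Subtracting the learner's cost gives

$$\mathbb E\big[\mathcal L(\mathcal A)-\mathcal L(\mathbf s(\kappa))\big]\ge\frac K{4000}-\frac2T\ge\frac{c\sqrt T}{S_+^2\log^6T}.\qquad\square$$
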